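\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\inprob{\xrightarrow{p}}
\def\V{\mathcal{V}}

\begin{document}

\title{The Determinant of the Best Truncated Vine\\ of a Random Correlation Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A correlation matrix is often approximated by keeping the first $k$ trees of a partial correlation vine, and the best such approximation is the one with the smallest determinant. For a matrix drawn uniformly from the $d\times d$ correlation matrices and a vine fixed in advance, a typical tree contributes a factor close to $1/e$. We determine what is gained by choosing the vine after seeing the matrix. Our main result states that for $k=o(d)$ the smallest determinant is $\exp(-k-(1+o_P(1))\gamma)$, where $\gamma>0$ solves $\gamma-k\ln(1+\gamma/k)=2\ln(d/k)$. This value is attained by a D-vine that can be found in randomised polynomial time. The $k^{th}$ root of the smallest determinant tends to $1/e$ in probability if and only if $k/\ln d\to\infty$. We also study vines whose first tree is a maximum spanning tree, as in the usual selection algorithm. At the least favourable truncation level, the ratio of their log-determinant to the optimal one tends to $1-1/e$ in probability.

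\noindent{\footnotesize {\bf Keywords:} random correlation matrix, determinant, truncated regular vine, $k$-tree, structure selection}
\end{abstract}

\section{Introduction}

The authors of \cite{Joe2006} and \cite{LKJ} sample a $d\times d$ correlation matrix $R=(\rho_{ij})$ from the uniform distribution by drawing independent partial correlations. The authors of \cite{HN} use this construction to prove that its determinant $D_d$ satisfies $D_d^{1/d}\inprob 1/e$. Their starting point is a factorisation of $D_d$ along a regular vine \cite{BC}.

\begin{defn}
A regular vine on $d$ variables is a sequence of trees $\V=(T_1,\dots,T_{d-1})$, with edge sets $E_1,\dots,E_{d-1}$, such that:
\begin{enumerate}
\item the nodes of $T_1$ are $1,\dots,d$, and the nodes of $T_{j+1}$ are the edges of $T_j$;
\item two edges of $T_j$ can be adjacent in $T_{j+1}$ only if they have a common endpoint.
\end{enumerate}
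It is a D-vine if $T_1$ is a path, and a C-vine if all its trees are stars.
\end{defn}

\noindent The constraint set of a variable $v$ is $\{v\}$, and that of an edge $e$ is the union of the constraint sets of its endpoints. The symmetric difference of these two sets is a pair. We write $\rho_e$ for the partial correlation of this pair given the intersection of the two sets. The following theorem is proven in \cite{KC}.

\begin{thm}
For every positive definite correlation matrix and every regular vine,
\[
D_d=\prod_{j=1}^{d-1}\prod_{e\in E_j}(1-\rho_e^2).
\]
\end{thm}

Under the uniform distribution the factors of a fixed vine are independent. Each of the $d-j$ factors from $T_j$ has a logarithm with mean close to $-1/(d-j)$. Thus every tree, apart from the last few, contributes about $1/e$. The whole product does not depend on the vine, but its division among the trees does. \emph{How much of the determinant can be moved into the first $k$ trees, if the vine is chosen after the matrix has been drawn?} For $1\le k\le d-1$, put
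\[
D_{d,k}(\V)=\prod_{j=1}^{k}\prod_{e\in E_j}(1-\rho_e^2),\qquad
L_k(\V)=-\ln D_{d,k}(\V),\qquad L_k^*=\max_{\V}L_k(\V).
\]
The number $D_{d,k}(\V)$ is the determinant of the \emph{truncated} matrix, in which the partial correlations beyond $T_k$ are set to zero. The Kullback--Leibler divergence of $N(0,R)$ from its truncation is $\frac12(\ln D_{d,k}(\V)-\ln D_d)$, so $L_k^*$ describes the best approximation with $k$ trees.

Truncation is studied in \cite{Kurowicka,BCA,BJ}. For $k=1$ the optimum is a maximum spanning tree \cite{ChowLiu}, and the algorithm of \cite{Dissmann} continues greedily, one tree at a time. The authors of \cite{BJ} and \cite{VN} find better vines by numerical search. A truncated vine determines a $k$-tree, that is, a maximal graph of treewidth $k$ (see \cite{KS}), and maximum likelihood over graphs of bounded treewidth is hard in general \cite{Srebro}. For random correlation matrices, much is known about the full determinant \cite{Rouault,PHK} and about the extreme entries \cite{Hansen}. We know of no asymptotic result for $L_k^*$ with $k\ge2$. The closest results concern graphs with independent edges. The authors of \cite{CLTX} show that the union bound gives the optimal weight of spanning trees and Hamilton cycles to first order, and \cite{Riordan} gives conditions for a random graph to contain a prescribed spanning subgraph.

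For $k=o(d)$ we prove that $L_k^*-k=(1+o_P(1))\gamma_k$, where $\gamma_k$ is the positive root of
\begin{equation}\label{gammak}
\gamma_k-k\ln\left(1+\frac{\gamma_k}{k}\right)=2\ln\frac dk .
\end{equation}
There are three regimes:
\begin{equation}\label{regimes}
\gamma_k\sim
\begin{cases}
2\ln d, & k=o(\ln d),\\
(y-1)k, & k\sim c\ln d,\ \text{ where } y>1,\ y-1-\ln y=2/c,\\
2\sqrt{k\ln(d/k)}, & k/\ln d\to\infty,\ k=o(d).
\end{cases}
\end{equation}
Section \ref{main} contains this result and a bound that is valid at all truncation levels. Section \ref{spin} treats C-vines and Bayesian networks, and Section \ref{greedy} treats the greedy algorithm.

\begin{remark}
The best first tree gives $L_1^*\approx2\ln d$, so one might expect $k$ trees to give $2k\ln d$. By \eqref{regimes}, any fixed number of trees gives $2\ln d$ again. For larger $k$, a union bound over all $k$-trees leads to \eqref{gammak} with $\ln(dk)$ in place of $\ln(d/k)$. That bound is not sharp when $k$ grows like a power of $d$.
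\end{remark}

Throughout, $C$ is an absolute constant that may change from line to line, and $d$ is large. An event holds with high probability if its probability tends to one as $d\to\infty$.

\section{Main Results}\label{main}

Let $n\ge d+1$ be an integer, let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb{R}^n$, and let $x_v=g_v/|g_v|$. The matrix $R=(\langle x_u,x_v\rangle)$ has density proportional to $\det(R)^{\eta-1}$, where $2\eta=n-d+1$ (see \cite{Rouault}). The uniform distribution is the case $n=d+1$. We write $P_A$ for the orthogonal projection onto the span of $\{x_u:u\in A\}$.

For a directed acyclic graph (DAG) $G$ on $\{1,\dots,d\}$, with parent sets $G(v)$, define
\[
L(G)=-\sum_{v}\ln\left(1-|P_{G(v)}x_v|^2\right),\qquad \bar L(G)=L(G)-E\,L(G).
\]
The expectation is always computed with the graph held fixed.

\begin{defn}
A DAG $G$ is a directed $k$-tree if the variables have an ordering $v_1,\dots,v_d$ such that:
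\begin{enumerate}
\item $G(v_i)=\{v_1,\dots,v_{i-1}\}$ for $i\le k+1$;
\item for $i>k+1$, $G(v_i)$ is a $k$-element subset of $G(v_l)\cup\{v_l\}$ for some $k+1\le l<i$.
\end{enumerate}
The sets $G(v_i)\cup\{v_i\}$, $i\ge k+1$, are its bags. The first of them is the root.
\end{defn}

\noindent The variables of the root contribute to $L(G)$ minus the logarithm of their Gram determinant, whatever their order. When counting directed $k$-trees, we therefore list the root in increasing order.

Every regular vine has an array representation \cite{Dissmann,Joe2014}. This is an ordering $v_1,\dots,v_d$, together with a permutation $w_{i1},\dots,w_{i,i-1}$ of $v_1,\dots,v_{i-1}$ for each $i$. The edges of $T_j$ carry the partial correlations of $v_i$ and $w_{ij}$ given $w_{i1},\dots,w_{i,j-1}$, for $i>j$. Put $G(v_i)=\{w_{ij}:j\le\min(k,i-1)\}$. Multiplying the successive ratios of residual variances gives $L_k(\V)=L(G)$. For $i>k+1$, the set $G(v_i)$ is the constraint set of a node of $T_k$. Hence it equals $\{v_l,w_{l1},\dots,w_{l,k-1}\}$ for some $k\le l<i$, and it lies in an earlier bag. So $G$ is a directed $k$-tree. For a D-vine ordered along its path, the parents of a variable are its $k$ immediate predecessors, or all of them if there are fewer.

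For $q,x>0$, let $\gamma(q,x)$ be the positive root of $\gamma-q\ln(1+\gamma/q)=2x$, so that $\gamma_k=\gamma(k,\ln(d/k))$. This function increases in both arguments, and
\begin{equation}\label{gammaprop}
\gamma(cq,cx)=c\,\gamma(q,x),\qquad 2\max(\sqrt{qx},x)\le\gamma(q,x)\le2\sqrt{qx}+2x .
\end{equation}
The bounds follow from $u-\ln(1+u)\le\min(u,u^2/2)$ and $e^{2u}\ge1+2u+2u^2$, for $u\ge0$. In particular, $\gamma(q,cx)\le c\,\gamma(q,x)$ for $c\ge1$. Let $\phi(u)=-\frac12(u+\ln(1-u))$. Chernoff's bound, as applied to $Z=\chi^2_q-q$ in \cite{LM}, gives
\begin{equation}\label{chernoff}
\ln E\,e^{uZ/2}\le q\,\phi(u)\ \text{ for all } 0\le u<1\quad\Longrightarrow\quad P\big(Z>\gamma(q,x)\big)\le e^{-x}.
\end{equation}
We first record the classical Beta decomposition in the form that we need.

\begin{lem}\label{beta}
Let $H\subseteq G$ be fixed DAGs with in-degrees at most $k$, and let $\nu=n-1-k$. Then $L(G)-L(H)$ is independent of $L(H)$, and
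\begin{equation}\label{betasum}
L(G)-L(H)=-\sum_v\ \sum_{|H(v)|<j\le|G(v)|}\ln B_{v,j},
\end{equation}
where the $B_{v,j}\sim Beta\left(\frac{n-j}{2},\frac12\right)$ are independent and
\begin{equation}\label{mean}
\frac1{n-j}\le-E\ln B_{v,j}\le\frac1{n-1-j}.
\end{equation}
Let $q>0$ be at least the sum of $\nu^2/(n-1-j)^2$ over the terms of \eqref{betasum}. Any upper bound on the number of arcs of $G\setminus H$ will do. Then $Z=\nu(\bar L(G)-\bar L(H))$ satisfies
\[
P\big(Z>\gamma(q,x)\big)\le e^{-x},\qquad P\big(Z<-2\sqrt{qx}\big)\le e^{-x}.
\]
In particular, $P(|Z|>\gamma(q,x))\le2e^{-x}$.
\end{lem}

\begin{proof}
Reveal the vectors in an order in which parents precede children. List $G(v)$ with $H(v)$ first, and let $B_{v,j}$ be the ratio of the squared distances of $x_v$ from the spans of its first $j$ and first $j-1$ parents. Given the earlier vectors, rotation invariance shows that these ratios are independent, with the stated distributions. Since these distributions do not depend on the earlier vectors, all the $B_{v,j}$ with $j\le|G(v)|$ are independent.

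Let $Y=-\ln B_{v,j}$ and $a=(n-j)/2$. The integral representation of the digamma function gives
\[
E\,Y=\int_0^\infty\frac{e^{-ay}}{1+e^{-y/2}}\,dy,\qquad
\frac{d^2}{dt^2}\ln E\,e^{tY}=\int_0^\infty\frac{y\,e^{-(a-t)y}}{1+e^{-y/2}}\,dy .
\]
The denominator lies between $2e^{-y/2}$ and $2$. This proves \eqref{mean}, and bounds the second integral by $\frac12(a-\frac12-t)^{-2}$ for $t<a-\frac12$. Integrating twice,
\[
\ln E\,e^{t(Y-EY)}\le\phi\left(\frac{2t}{n-1-j}\right).
\]
Take $t=\pm u\nu/2$ and $c=\nu/(n-1-j)\le1$. The power series of $\phi$ shows that $\phi(cu)\le c^2\phi(u)$ for $0\le u<1$, so \eqref{chernoff} gives the upper tail. The lower tail follows from $\phi(-cu)\le c^2u^2/4$, which holds for all $u\ge0$.
\end{proof}

\noindent All directed $k$-trees therefore have the same mean $\mu_k=E\,L(G)$. For the uniform distribution, \eqref{mean} gives
\begin{equation}\label{muk}
0\le k-\mu_k\le\sum_{j=1}^k\frac1{d-j+1}\le\ln\frac d{d-k}.
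\end{equation}
The next lemma explains the term $\ln(d/k)$ in \eqref{gammak}. For large $k$, deleting a small proportion of the arcs leaves far fewer graphs to consider.

\begin{lem}\label{count}
Let $m=d-k$. There are at most $(11dk)^m$ directed $k$-trees. For every integer $1\le s\le\min(k,m)$, one can assign to each of them a subgraph $G_s\subseteq G$ such that $G\setminus G_s$ has at most $2sm$ arcs, and the family $\mathcal F_s$ of all these subgraphs satisfies
\begin{equation}\label{entropy}
\ln|\mathcal F_s|\le m\left[\left(1+\frac2s\right)\ln\frac ds+C\ln\frac{ek}s\right].
\end{equation}
In particular, $\ln|\mathcal F_s|\le Cm\ln(ed/s)$.
\end{lem}

\begin{proof}
Let $r=m-1$. If $r=0$ there is only one graph, so let $r\ge1$. For each variable $v$ outside the root, join its bag to one earlier bag containing $G(v)$, and label this edge by $v$. This gives a rooted tree of bags with $r$ edges. Going down the edge $v$, one variable is dropped and $v$ is added. The graph $G$ is determined by the root, this labelled tree and the dropped variables. As in the enumeration of $k$-trees \cite{BP}, Cayley's formula bounds the number of possibilities by
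\[
\binom dr(r+1)^{r-1}(k+1)^r\le(4edk)^r\le(11dk)^m .
\]

We now cut the tree of bags into edge-disjoint subtrees, called pieces. While at least $s$ edges remain, take a deepest node with at least $s$ edges below it. Each of its branches has at most $s$ edges. Remove branches until at least $s$ edges have been removed, and let them form a piece. Any edges left at the end form one more piece. There are $p\le r/s+1\le2m/s$ pieces, each with at most $2s$ edges. Number them in the reverse order of removal. The top bag of each piece is then the root or a bag of an earlier piece.

For piece $a$, let $K_a$ be its top bag, $U_a$ the set of its edge labels, and $J_a$ the intersection of its bags. All its bags lie in $K_a\cup U_a$. Each edge drops one variable, so $|K_a\setminus J_a|\le2s$. For $v\in U_a$, the set $G(v)$ is the intersection of the two bags on the edge $v$, and so contains $J_a$. Define $G_s(v)=J_a$ for $v\in U_a$, and $G_s(v)=G(v)$ for $v$ in the root. Each of $r$ variables loses at most $2s$ parents.

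It remains to count. There are at most $2m$ values of $p$. The sets $U_a$, which determine the root, can be chosen in at most $\binom drp^r\le(4ed/s)^m$ ways. There are at most $p^p\le(2d/s)^{2m/s}$ ways to specify, for each $a$, either that $K_a$ is the root or an earlier piece $a'$ of which it is a bag. In the second case, $K_a$ is a $(k+1)$-element subset of $K_{a'}\cup U_{a'}$. Proceeding in order, each $K_a$ and each $J_a$ can thus be chosen in at most
\[
\binom{k+1+2s}{2s}\le\left(\frac{2ek}s\right)^{2s}
\]
ways. These choices contribute a factor of at most $(2ek/s)^{8m}$, and \eqref{entropy} follows.
\end{proof}

\noindent The deleted arcs are controlled by chaining, in the sense of \cite{Dudley}.

\begin{lem}\label{chain}
In the setting of Lemma \ref{count}, with probability at least $1-Cd^{-2}$, every directed $k$-tree $G$ satisfies
\[
|\bar L(G)-\bar L(G_s)|\le C\,\frac m\nu\left(\sqrt{s\ln\frac{ed}s}+\ln d\right).
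\]
\end{lem}

\begin{proof}
Let $s_0=s$ and $s_{i+1}=\lfloor s_i/2\rfloor$, and stop at the first index $I$ with $s_I\le\ln d$. Fix $i<I$. Each of $G_{s_i}$ and $G_{s_{i+1}}$ has at most $2s_im$ arcs outside their intersection. As $G$ varies, at most $\exp(Cm\ln(ed/s_i))$ such pairs arise. Compare both graphs with their intersection by Lemma \ref{beta}, with $q=2s_im$ and $x=Cm\ln(ed/s_i)+3\ln d$. Since $m\ge s_i>\ln d$, we obtain from \eqref{gammaprop} that
\[
\max_G|\bar L(G_{s_i})-\bar L(G_{s_{i+1}})|\le C\,\frac m\nu\sqrt{s_i\ln\frac{ed}{s_i}},
\]
except with probability $4d^{-3}$. The function $y\ln(ed/y)$ increases on $(0,d]$ and $s_i\le2^{-i}s$. So the square roots sum to at most $C\sqrt{s\ln(ed/s)}$.

Finally, apply Lemma \ref{beta} to $G_{s_I}\subseteq G$, with $q=2m\ln d$ and $x=m\ln(11dk)+3\ln d$. This bounds the last difference by $C(m/\nu)\ln d$ for all $G$, except with probability $2d^{-3}$.
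\end{proof}

\noindent We also need a standard estimate for maxima, uniformly in the degrees of freedom. Its proof is given in the Appendix.

\begin{lem}\label{maxchi}
Let $\ell\ge1$, and let $S$ be the maximum of $N$ independent $\chi^2_q$ variables, where $q\ge1$ and $1\le N\le e^\ell$. Then
\[
E\,|S-q-\gamma(q,\ell)|\le3\gamma(q,\ell).
\]
As $\ell\to\infty$, the left side is $o(\gamma(q,\ell))$, uniformly in $q$ and in $e^\ell/\ell^3\le N\le e^\ell$.
\end{lem}

\begin{thm}[Main Theorem]\label{mainth}
Let $R$ be uniformly distributed over the $d\times d$ correlation matrices, and let $1\le k=o(d)$. Then, as $d\to\infty$,
\[
\frac{L_k^*-k}{\gamma_k}\inprob1 .
\]
The limit is the same if the maximum is restricted to D-vines, or extended to all directed $k$-trees. A D-vine that attains this limit can be computed from $R$ by a randomised algorithm with $O(d^3)$ arithmetic operations.
\end{thm}

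\begin{proof}
Put $\ell=\ln(d/k)$, so that $\ell\to\infty$ and $\sqrt k=o(\gamma_k)$. For any integers $n=n(d)\ge d+1$, we shall prove that
\begin{equation}\label{upper}
\frac nd\max_G|\bar L(G)|\le(1+o_P(1))\gamma_k,
\end{equation}
where $G$ runs over the directed $k$-trees. We shall also construct an ordering $\pi$ of the variables such that the graph $G_\pi$ of its D-vine satisfies
\begin{equation}\label{lower}
\frac nd\bar L(G_\pi)\ge(1-o_P(1))\gamma_k.
\end{equation}
The theorem is the case $n=d+1$, by \eqref{muk}.

\medskip
\noindent\emph{The upper bound.} Suppose first that $k\le\ln^2d$. Apply Lemma \ref{beta} to every directed $k$-tree, with $H$ empty, $q=kd$ and $x=d\ln(11dk)+d$. Since $x\sim d\ell$ and $\nu\sim n$, the union bound gives \eqref{upper}.

Now let $k>\ln^2d$, and take $s=\lceil k/\ell\rceil\ge\ln d$. Then $\ln(d/s)\le\ell+\ln\ell$ and $\ln(ek/s)\le1+\ln\ell$. By \eqref{entropy}, $\ln|\mathcal F_s|\le(1+o(1))d\ell$. The same union bound therefore proves \eqref{upper} with $G_s$ in place of $G$. By Lemma \ref{chain}, passing from $G_s$ to $G$ changes the left side by $O(\sqrt k)=o(\gamma_k)$, with high probability.

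\medskip
\noindent\emph{The construction.} Let $M=\lfloor e^\ell/\ell\rfloor$ and $b=kM\le d/\ell$. Without looking at $R$, form $\lfloor d/b\rfloor$ disjoint groups of $b$ variables. Divide each group into $k$ pools of $M$ variables, indexed by the residues modulo $k$. The ordering $\pi$ lists the groups one after another, followed by the remaining variables in a fixed order.

Within a group, position $i$ is filled from pool $i$ modulo $k$. The first $k$ positions receive the first members of the pools. Let $e_1,e_2,\dots$ be the Gram--Schmidt orthonormalisation of the vectors placed in this group. At a position $i>k$, we place the unused member $v$ of the pool with the largest score
\begin{equation}\label{score}
\sum_{j=i-k}^{i-1}\langle g_v,e_j\rangle^2 .
\end{equation}
Call these positions active. At most $d/M+b=o(d)$ positions are not active. The ordering lies in a deterministic set $\Pi$ of at most $M^d\le e^{d\ell}$ orderings.

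The lengths $|g_v|$ are independent of $R$ and can be simulated. The procedure is then a pivoted Cholesky factorisation of $(|g_u||g_v|\rho_{uv})$ in each group, which takes $O(d^3)$ operations in total.

\medskip
\noindent\emph{The scores.} Suppose that $j$ variables of a group have been placed. Condition on their labels and vectors, and on the coordinates of the other vectors of the group along $e_1,\dots,e_{j-1}$. We claim that the components of these other vectors orthogonal to $e_1,\dots,e_{j-1}$ are independent standard Gaussian vectors in that subspace. This is clear for $j=1$. If it holds for $j$, then the coordinates along $e_j$ are independent $N(0,1)$ variables, independent of the components orthogonal to $e_1,\dots,e_j$. The next choice uses only coordinates along $e_1,\dots,e_j$, and revealing the rest of the chosen vector gives no information about the others. This proves the claim.

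The candidates for an active position $i$ are known once position $i-k$ is filled, and none of them is placed in between. By the claim, their scores are independent $\chi^2_k$ variables. Their number is $M-\lfloor(i-1)/k\rfloor$, which is at least $M/\ell$ for all but $o(d)$ positions. From now on, sums over $i$ run over the active positions of all groups, $\pi_i$ is the variable in position $i$, and $S_i$ is its score. By Lemma \ref{maxchi},
\[
\frac1d\sum_i|S_i-k-\gamma_k|=o_P(\gamma_k).
\]
Let $\omega_v=n/|g_v|^2$. Then $\max_v|\omega_v-1|\inprob0$, and
\[
\frac kd\sum_v|\omega_v-1|=O_P\left(\frac k{\sqrt n}\right)=o_P(\gamma_k).
\]
Writing $\omega S-k=\omega(S-k)+k(\omega-1)$, we conclude that
\begin{equation}\label{scoresum}
\frac1d\sum_i(\omega_{\pi_i}S_i-k)=(1+o_P(1))\gamma_k .
\end{equation}

\medskip
\noindent\emph{From the scores to the vine.} For any ordering in $\Pi$ and any active position $i$, let $Q_i$ be the projection onto the span of the $k$ preceding vectors. Let $Q_i'$ be the projection onto the span of the $k$ vectors $e_j$ in \eqref{score}, and put $A_i=Q_i-Q_i'$. Then
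\begin{equation}\label{split}
n|Q_ix_{\pi_i}|^2=\omega_{\pi_i}S_i+n\langle x_{\pi_i},A_ix_{\pi_i}\rangle .
\end{equation}

By Theorem II.13 of \cite{DS}, all singular values of an $n\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$. Put $t=\sqrt{n/\ell}$ and $\epsilon=2/\sqrt\ell$. Then the following event $\Omega$ has high probability: in every group, the matrix with columns $g_v/\sqrt n$ has its singular values in $[1-\epsilon,1+\epsilon]$.

On $\Omega$, two unit vectors spanned by disjoint subsets of a group have an inner product of at most $((1+\epsilon)^2-1)/(1-\epsilon)^2\le3\epsilon$. If $y$ is in the range of $Q_i$, then $(I-Q_i')y$ is the projection of $y$ onto the span of the vectors of the group that precede those $k$ vectors. Hence $\|(I-Q_i')Q_i\|\le3\epsilon$. For orthogonal projections of equal rank, this norm equals $\|Q_i-Q_i'\|$. So on $\Omega$ we have $\|A_i\|\le3\epsilon$ for all orderings and all active positions.

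Fix a deterministic $\pi\in\Pi$. The matrix $A_i$ is a function of the vectors before position $i$, it has trace zero, and its rank is at most $2k$. Condition on these vectors, and suppose that the eigenvalues $\lambda$ of $A_i$ satisfy $|\lambda|\le3\epsilon$. The variable $n\langle x_{\pi_i},A_ix_{\pi_i}\rangle$ is the conditional mean of $\langle g_{\pi_i},A_ig_{\pi_i}\rangle$ given $x_{\pi_i}$. By Jensen's inequality, for $0\le u<1$,
\[
\ln E\exp\left(-\frac u{6\epsilon}\,n\langle x_{\pi_i},A_ix_{\pi_i}\rangle\right)\le\sum_\lambda\phi\left(-\frac{u\lambda}{3\epsilon}\right)\le2k\,\phi(u).
\]
Successive conditioning and \eqref{chernoff} now show that
\[
\sum_in\langle x_{\pi_i},A_ix_{\pi_i}\rangle\,\mathbf 1\{\|A_i\|\le3\epsilon\}\ge-3\epsilon\,\gamma(2kd,2d\ell)=-6\epsilon d\gamma_k,
\]
except with probability $e^{-2d\ell}$. With high probability this holds for all $\pi\in\Pi$, and hence for the ordering that we constructed. By \eqref{scoresum} and \eqref{split}, that ordering satisfies
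\begin{equation}\label{linear}
\frac1d\sum_i\left(n|Q_ix_{\pi_i}|^2-k\right)\ge(1-o_P(1))\gamma_k .
\end{equation}

By convexity, $-\ln(1-z)\ge\ln\frac n{n-k}+\frac{nz-k}{n-k}$. By \eqref{mean}, a variable with $k$ parents contributes at most $\ln\frac{n-2}{n-k-2}=\ln\frac n{n-k}+O(k/n^2)$ to $\mu_k$. Let $G_\pi'$ consist of the arcs of $G_\pi$ that enter positions which are not active. Then
\[
\frac nd\bar L(G_\pi)\ge\frac nd\bar L(G'_\pi)+\frac n{n-k}\cdot\frac1d\sum_i\left(n|Q_ix_{\pi_i}|^2-k\right)-O\left(\frac kn\right).
\]
The graph $G'_\pi$ has $o(kd)$ arcs. The lower tail in Lemma \ref{beta}, with $x=2d\ell$ and a union bound over $\Pi$, shows that the first term is at least $-o(\sqrt{k\ell})$ with high probability. Together with \eqref{linear}, this proves \eqref{lower}.
\end{proof}

\noindent If we give up the exact constant, all truncation levels can be treated at once.

\begin{thm}\label{uniform}
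Let $R$ be uniformly distributed. With probability at least $1-C/d$, for every regular vine $\V$ and every $1\le k\le d-1$,
\begin{equation}\label{unif}
|L_k(\V)-k|\le C\left(\sqrt{k\ln\frac{ed}k}+\ln d\right).
\end{equation}
In particular, $\max_{k,\V}|L_k(\V)-k|=O_P(\sqrt d)$. Here $\sqrt d$ cannot be replaced by a sequence of smaller order.
\end{thm}

\begin{proof}
Now $\nu=m=d-k$. Fix $k$ and take $s=\min(k,m)$. By \eqref{muk} and Lemma \ref{chain}, it is enough to bound $|\bar L|$ on $\mathcal F_s$. We use Lemma \ref{beta} with $H$ empty and $x=Cm\ln(ed/s)+3\ln d$.

If $k\le d/2$, the choice $q=kd$ gives the required bound. Let $k>d/2$. In a DAG, at most $d-j$ variables have $j$ or more parents, and $\sum_{j\le k}(d-j)^{-1}\le\ln(ed/m)$. We can therefore take $q=m^2\ln(ed/m)$, which gives
\[
\frac{\gamma(q,x)}m\le C\left(\sqrt m\,\ln\frac{ed}m+\ln d\right)\le C\sqrt k .
\]
A union bound over $k$ proves \eqref{unif}. Finally, if $1\le a_d=o(\sqrt d)$, then Theorem \ref{mainth} with $k=\lceil a_d^2\rceil$ shows that $(L_k^*-k)/a_d\to\infty$ in probability.
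\end{proof}

\begin{cor}\label{threshold}
Let $R$ be uniformly distributed, let $1\le k\le d-1$, and suppose that $k/\ln d\to c\in[0,\infty]$. Then
\[
\min_\V D_{d,k}(\V)^{1/k}\inprob
\begin{cases}
0,&c=0,\\
e^{-y},&0<c<\infty,\ \text{ where } y>1,\ y-1-\ln y=2/c,\\
1/e,&c=\infty.
\end{cases}
\]
For an arbitrary sequence $k$, $\max_\V|D_{d,k}(\V)^{1/k}-1/e|\inprob0$ if and only if $k/\ln d\to\infty$.
\end{cor}

\begin{proof}
For finite $c$, use Theorem \ref{mainth} and $\gamma_k/k=\gamma(1,\ln(d/k)/k)$. For $c=\infty$, divide \eqref{unif} by $k$. If $k/\ln d$ does not tend to infinity, pass to a subsequence on which it has a finite limit.
\end{proof}

\noindent The case $k=d-1$ is the $1/e$ law of \cite{HN}. Since \eqref{upper} and \eqref{lower} were proven for all $n\ge d+1$, we also have the following result.

\begin{cor}\label{eta}
Let $R$ have density proportional to $\det(R)^{\eta-1}$, where $2\eta\ge2$ is an integer that may depend on $d$. Put $n=d-1+2\eta$. If $1\le k=o(d)$, then
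\[
\frac{n(L_k^*-\mu_k)}{d\,\gamma_k}\inprob1.
\]
\end{cor}

\begin{remark}
In Corollary \ref{eta}, $R$ is distributed as the sample correlation matrix of $n$ observations of $d$ independent normal variables with known means. Then $nL_k(\V)$ is twice the log-likelihood ratio of the truncated Gaussian vine against independence. The search for the best structure raises this statistic by about $d\gamma_k$, although there is no dependence to be found.
\end{remark}

\section{Spin-off Results}\label{spin}

By Theorem \ref{mainth}, the gain is asymptotically the same for D-vines, regular vines and $k$-trees. Two other familiar classes behave differently. Both propositions are proven in the Appendix.

\begin{prop}\label{cvine}
Let $R$ be uniformly distributed and let $1\le k=o(d)$. Then
\[
\max_{\V\text{ a C-vine}}|L_k(\V)-k|=O_P\left(k\sqrt{\frac{\ln(d/k)}d}\right)=o_P(\gamma_k).
\]
\end{prop}

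\noindent A Gaussian Bayesian network with at most $k$ parents per variable has no more parameters than a vine truncated at level $k$, but it can carry much more of the determinant.

\begin{prop}\label{bn}
Let $R$ be uniformly distributed and let $1\le k=o(d)$. The maximum of $L(G)$ over all DAGs with in-degrees at most $k$ is $(2+o_P(1))\,k\ln(d/k)$.
\end{prop}

\noindent For fixed $k$, this is asymptotically $k$ times the value of the best vine.

\section{The Determinant of a Greedy Vine}\label{greedy}

Call a vine \emph{greedy} if its first tree is a maximum spanning tree for the weights $|\rho_{ij}|$. The later trees may depend on $R$ in any way. A maximum spanning tree depends only on the order of the weights, so a greedy vine satisfies $L_1=L_1^*$. For the same reason, the definition covers the algorithm of \cite{Dissmann} when it is run with the Kendall's tau values of $N(0,R)$.

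\subsection{The cost of an optimal first tree}

The next theorem shows that, at levels $k=d^{o(1)}$, an optimal first tree leaves almost nothing to be gained in the later ones.

\begin{thm}\label{cost}
Let $R$ be uniformly distributed, let $\widehat\V$ be any greedy vine, and suppose that $\ln k=o(\ln d)$. Then
\[
L_k(\widehat\V)=k+2\ln d+o_P(\gamma_k).
\]
\end{thm}

\begin{proof}
For a fixed vine, put $Z_1=L_1-\mu_1$ and $Z_2=L_k-\mu_k-Z_1$. The array representation gives nested DAGs at levels $1$ and $k$. By Lemma \ref{beta}, $Z_1$ and $Z_2$ are independent. For fixed $0<\delta<1$, the probability that both
\begin{equation}\label{both}
Z_1>\frac d{d-1}\,\gamma\big(1,(1-\delta)\ln d\big)\quad\text{and}\quad|Z_2|>\frac d{d-k}\,\gamma(k,2\delta\ln d)
\end{equation}
is therefore at most $2\exp(-(1+\delta)d\ln d)$.

As functions of $R$, the variables $Z_1$ and $Z_2$ depend on the vine only through $T_1$ and its directed $k$-tree $G$. The $d-1$ edges of $T_1$ are among the at most $k(d-1)$ edges of $G$. The number of pairs $(T_1,G)$ is thus at most
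\[
(11dk)^d(ek)^d=\exp\big((1+o(1))d\ln d\big).
\]
With high probability, no vine satisfies both inequalities in \eqref{both}.

By Theorem \ref{mainth}, a greedy vine has $Z_1=(2+o_P(1))\ln d$, so it satisfies the first inequality with high probability. It must then violate the second, and \eqref{gammaprop} gives $|Z_2|\le C\sqrt\delta\,\gamma_k$. Since $\delta$ is arbitrary and $\gamma_k\ge(2-o(1))\ln d$, the result follows from \eqref{muk}.
\end{proof}

\begin{remark}
If $\ln k=o(\ln d)$ and $k/\ln d\to\infty$, then $\ln d=o(\gamma_k)$. In this range a greedy vine obtains a vanishing proportion of the possible gain $L_k^*-k$.
\end{remark}

\subsection{The least favourable truncation level}

\begin{thm}\label{ratio}
Let $R$ be uniformly distributed and let $\widehat\V$ be any greedy vine. Then
\[
\min_{1\le k\le d-1}\frac{L_k(\widehat\V)}{L_k^*}\inprob1-\frac1e .
\]
The ratio has this limit at the levels $k\sim\frac2{e-2}\ln d$.
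\end{thm}

\begin{proof}
Suppose that $k/\ln d\to c\in[0,\infty)$. By Theorems \ref{mainth} and \ref{cost},
\[
\frac{L_k(\widehat\V)}{\ln d}\inprob2+c,\qquad\frac{L_k^*}{\ln d}\inprob c+\gamma(c,1),
\]
where $\gamma(0,1)=2$. Take $k=\max(1,\lfloor c\ln d\rfloor)$. Both left sides are nondecreasing in $c$, and both limits are continuous and at least $2$. Hence the ratio converges in probability uniformly on every interval $0\le c\le A$. Its limit at $c=0$ is $1$. For $c>0$, write $c+\gamma(c,1)=cy$, so that $2/c=y-1-\ln y$. The limit is
\[
\frac{2+c}{cy}=1-\frac{\ln y}y .
\]
This is smallest at $y=e$, that is, at $c=2/(e-2)$, where it equals $1-1/e$.

For $A\ge3$, Theorem \ref{uniform} shows that with high probability $|L_k(\V)/k-1|\le C/\sqrt A$ for all vines and all $k\ge A\ln d$. If $A$ is large enough, the ratio exceeds $0.9$ at all these levels, and they do not affect the minimum.
\end{proof}

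\section{Discussion}

For a uniformly distributed correlation matrix, a vine adapted to the matrix can improve on the factor $1/e$ per tree only over $O(\ln d)$ initial trees. By Theorem \ref{uniform}, the first $k$ trees of every vine carry a proportion $k/d+O_P(d^{-1/2})$ of the log-determinant. At every level $k=o(d)$, a D-vine achieves the largest possible gain to first order. The loss in Theorem \ref{ratio} is caused by the first tree alone, so no search over the later trees can remove it.

For $k$ proportional to $d$ we have the upper bound $O_P(\sqrt d)$, but we have not determined the limit of $(L_k^*-k)/\sqrt d$. The relative errors in the proof of Theorem \ref{mainth} decrease only logarithmically in $d/k$, so the limits need not be accurate in moderate dimensions.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{maxchi}]
Write $\gamma=\gamma(q,\ell)$. For $t\ge0$ we have $(1+t/\ell)\gamma\ge\gamma(q,\ell+t)$, so \eqref{chernoff} gives
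\[
P\big(S-q>(1+t/\ell)\gamma\big)\le Ne^{-\ell-t}\le e^{-t}.
\]
Hence $E(S-q-\gamma)_+\le\gamma/\ell$. Also $E(q-S)_+\le\sqrt{2q}\le\gamma/\sqrt{2\ell}$. These two bounds prove the first statement.

By Stirling's formula, the $\chi^2_q$ density at $q+y$, for $y\ge0$, is at least
\[
\frac1C\,\frac{\sqrt q}{q+y}\,e^{-h(y)},\qquad h(y)=\frac12\left(y-q\ln\left(1+\frac yq\right)\right).
\]
Fix $0<\delta<1/2$. The function $h$ is convex and increasing, with $h(0)=0$ and $h(\gamma)=\ell$. So $h\le(1-\delta)\ell$ on $[(1-2\delta)\gamma,(1-\delta)\gamma]$. Since $\gamma\ge\sqrt q$, we have $\sqrt q\,\gamma/(q+\gamma)\ge1/2$. Integrating over this interval gives
\[
P\big(\chi^2_q\ge q+(1-2\delta)\gamma\big)\ge\frac\delta C\,e^{-(1-\delta)\ell}.
\]
For $N\ge e^\ell/\ell^3$ it follows that
\[
\frac{E(q+\gamma-S)_+}{\gamma}\le2\delta+\exp\left(-\frac{\delta e^{\delta\ell}}{C\ell^3}\right)+\frac1{\sqrt{2\ell}} .
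\]
Let $\ell\to\infty$, and then $\delta\to0$.
\end{proof}

\noindent In the remaining proofs, $n=d+1$ and $\ell=\ln(d/k)$.

\begin{proof}[Proof of Proposition \ref{cvine}]
In the DAG of a C-vine, every variable after the first $k$ has these $k$ variables as its parents. So $L_k$ depends only on a $k$-element set, which can be chosen in at most $e^{k(\ell+1)}$ ways. Apply Lemma \ref{beta} with $q=kd$ and $x=3k\ell$. With high probability, every C-vine satisfies
\[
|L_k-\mu_k|\le\frac{\gamma(kd,3k\ell)}{d-k}\le Ck\sqrt{\ell/d}.
\]
The claim follows from \eqref{muk} and $\gamma_k\ge2\sqrt{k\ell}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bn}]
There are at most $e^{kd(\ell+1)}$ such DAGs, and each has $E\,L(G)\le k$ by \eqref{mean}. Lemma \ref{beta}, with $q=kd$ and $x=kd(\ell+2)$, bounds the maximum with high probability by
\[
k+\frac{kd}{d-k}\,\gamma(1,\ell+2)=(2+o(1))k\ell .
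\]

For the lower bound, use the groups and the event $\Omega$ from the proof of Theorem \ref{mainth}. In each group, set aside $k$ disjoint sets of $\lfloor M/\ell\rfloor$ variables. Every other variable $v$ of the group takes one parent from each set, namely the variable $u$ that maximises $\langle g_u,x_v\rangle^2$. This defines a DAG in which $(1-o(1))d$ variables have $k$ parents. Given $x_v$, the squares being compared are independent $\chi^2_1$ variables. By Lemma \ref{maxchi}, the mean absolute difference between each maximum and $2\ell$ is $o(\ell)$. On $\Omega$,
\[
L(G)\ge\sum_v|P_{G(v)}x_v|^2\ge\frac1{n(1+\epsilon)^2}\sum_v\sum_{u\in G(v)}\langle g_u,x_v\rangle^2=(2+o_P(1))k\ell .\qedhere
\]
\end{proof}

\end{document}
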